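\documentclass[11pt,journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\OW}{\textnormal{1W-LOCC}}
\newcommand{\LO}{\mathrm{LO}^\star}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

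\title{Auditing Quantum Pufferfish Privacy against\\ LOCC Measurements is NEXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal parameters of quantum pufferfish privacy are given by the hockey-stick divergence, measured with the adversary's class of measurements. We study how hard this divergence is to estimate when the adversary is limited to local operations and classical communication (LOCC). Given circuits that prepare two bipartite states, and a parameter $\lambda$ in unary, we show that it is $\NEXP$-hard to decide whether a two-message LOCC protocol distinguishes the states with error at most $2^{-\lambda}$, or every separable measurement has advantage at most $2^{-\lambda}$. Thus no efficient classical audit can tell an almost perfectly private mechanism from one that almost always reveals its secret. For separable measurements the problem is $\NEXP$-complete, whereas for unrestricted measurements it lies in $\mathsf{PSPACE}$. For local and one-way LOCC measurements, we prove $\NEXP$-completeness with a small constant gap. If the states are given as density matrices, the constant-gap local and one-way problems are $\NP$-hard, and the two-way and separable problems are $\NP$-hard under quasi-polynomial reductions. The main proof turns a two-prover game, including its verifier, into a pair of states.
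\end{abstract}

\section{Introduction}

A quantum mechanism is private when its outputs for different secrets are hard to distinguish. In quantum differential privacy, this is quantified by the hockey-stick divergence~\cite{HRF}. Quantum pufferfish privacy (QPP) additionally lets one specify which measurements the adversary can perform~\cite{NGW}. The most studied restriction is to local operations and classical communication (LOCC). Under this restriction, even orthogonal states can be nearly indistinguishable, a phenomenon known as data hiding~\cite{DLT,MWW}.

To rely on such a guarantee, one would like to be able to check it. Nuradha, Singh, and Wilde~\cite{NSW} showed that the optimal QPP parameters are given by a measured hockey-stick divergence. They proposed an audit based on a semi-definite program (SDP) over positive-partial-transpose (PPT) measurements, which runs in time exponential in the number of qubits. They asked for more efficient classical or quantum algorithms for measured hockey-stick divergences. They also proposed bounding the locally measured ones by means of $k$-extendible measurements~\cite{SNW}.

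Earlier results leave room for optimism. With unrestricted measurements, deciding whether two circuit-prepared states are close or far is complete for $\mathsf{QSZK}\subseteq\mathsf{PSPACE}$~\cite{Wat}. Separability testing is $\NP$-hard at precision inverse-polynomial in the dimension~\cite{Gha}, but it has a quasi-polynomial algorithm at constant precision in the one-way LOCC norm~\cite{BCY}. Related problems about circuits also have good upper bounds when an LOCC norm is used~\cite{GHMW,Unent}. These works use an LOCC norm in the promise and do not evaluate it. We are not aware of an earlier lower bound for evaluating it to constant error, beyond the one inherited from~\cite{Wat}.

In this paper, we show that auditing privacy against LOCC adversaries is $\NEXP$-hard, even when the two cases are almost as far apart as possible. Our main result, Theorem~\ref{thm:main}, converts any instance of a language in $\NEXP$ into two efficiently preparable states. For a yes-instance, two classical messages suffice to identify the state almost surely. For a no-instance, the states are data hiding against all separable measurements, and hence against LOCC with any number of rounds. In cryptographic terms, this is a witness encryption scheme~\cite{GGSW} for $\NEXP$ with unconditional single-copy security against two-party LOCC, whose decryption is allowed to be inefficient.

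The closest earlier result is due to Ben-Or, Hassidim, and Pilpel~\cite{BHP}. They showed that a quantum verifier can recognize $\NEXP$ by interacting with two classically communicating provers. In state discrimination, however, there is no verifier to keep secrets and judge answers: the adversary receives everything at the start. Our main technical contribution is a way to put the verifier inside the state. The aim resembles that of one-time programs~\cite{GKR}. Liu constructed one-time memories against adversaries restricted to LOCC between single qubits, and left open the security of programs built from them~\cite{Liu}. We avoid the need for a general composition theorem by combining a partial-transpose estimate with a two-source extractor evaluated in mutually unbiased bases.

Next, we treat local and one-way LOCC measurements by a separate and simpler reduction, which gives a constant gap (Theorem~\ref{thm:oneway}). As in Raz's protocol for $\NEXP$~\cite{Raz}, the hardness here comes from a party who must give up a quantum state before learning the question. It differs from the $\NP$-hardness result of~\cite{MOST}, where three parties guess separately and cannot pool their outcomes. Lastly, we derive the consequences for privacy auditing and for SDP relaxations (Section~\ref{sec:privacy}).

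\section{Notations and Definitions}

\subsubsection{Notations}
All systems are finite dimensional and shared between Alice and Bob. We write $T_B$ for the transpose on all of Bob's systems, $\pi$ for a maximally mixed state, and $\|\cdot\|_p$ for Schatten norms. An operator is \emph{separable} if it is a sum of tensor products of positive semi-definite (PSD) operators. A Hermitian operator is \emph{block positive} if its expectation in every product vector is non-negative. The tensor product of a block-positive operator and a separable operator is block positive. Circuits use a fixed finite universal gate set, closed under inverses and with algebraic entries. They may discard qubits, and they assign each output qubit to Alice or Bob.

\subsubsection{Measurement Classes}
We consider the classes
\begin{equation}
\LO\subseteq\OW\subseteq\LOCC_2\subseteq\LOCC\subseteq\SEP\subseteq\mathrm{PPT}.
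\end{equation}
In $\LO$, the parties measure independently and their outcomes are post-processed jointly. In $\OW$, Alice measures and sends her outcome to Bob, who then measures. In $\LOCC_2$, Alice sends one message, Bob replies, and Alice makes the final measurement. The class $\SEP$ consists of the positive operator-valued measures (POVMs) with separable elements. For Hermitian $Y$, let $\|Y\|_{\SEP}$ be the supremum of $\sum_j|\Tr[M_jY]|$ over such POVMs~\cite{MWW}. Since $\{T_B(M_j)\}_j$ is again a POVM,
\begin{equation}\label{eq:sepbound}
\|Y\|_{\SEP}\leq\min\{\|Y\|_1,\|T_B(Y)\|_1\}.
\end{equation}

\begin{definition}[Measured Hockey-Stick Divergence~\cite{NSW}]
For $\gamma\geq1$ and a class $\cM$,
\begin{equation}
E^{\cM}_\gamma(\rho\Vert\sigma)\coloneqq\sup_{\{M,I-M\}\in\cM}\Tr[M(\rho-\gamma\sigma)].
\end{equation}
\end{definition}

This quantity is non-increasing in $\gamma$, and $E_1^{\SEP}(\rho\Vert\sigma)=\frac12\|\rho-\sigma\|_{\SEP}$. We say that a measurement \emph{identifies} $\rho_0,\rho_1$ with error $\eta$ if, for both $b\in\{0,1\}$, it outputs $b$ on $\rho_b$ with probability at least $1-\eta$. If such a measurement lies in $\cM$, then
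\begin{equation}\label{eq:identify}
E^{\cM}_\gamma(\rho_0\Vert\rho_1)\geq1-(1+\gamma)\eta.
\end{equation}

\subsubsection{Coloring Instances}
A \emph{coloring instance} is a distribution $\mu$ on edges $e=(u,v)$, where $u$ and $v$ are distinct non-zero elements of $\bF_2^m$. It is \emph{colorable} if some $f:\bF_2^m\to\mathbb{Z}_3$ has $f(u)\neq f(v)$ on the support of $\mu$. It is \emph{$\theta$-far} if $\Pr_\mu[f(u)=f(v)]\geq\theta$ for every $f$.

\begin{fact}[PCP Theorem~\cite{ALMSS,BGHSV}]\label{fact:pcp}
There is a constant $\theta>0$ such that distinguishing colorable from $\theta$-far instances is $\NEXP$-hard when $\mu$ is sampled by a given Boolean circuit. It is $\NP$-hard when $\mu$ is uniform on an explicit list of edges and $m$ is logarithmic in the input size.
\end{fact}

This is the constant-query PCP theorem with perfect completeness, after each test is replaced by the usual constant-size three-coloring gadget with a shared palette triangle. We fix this $\theta$ throughout.

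\section{Hardness of the Measured Hockey-Stick Divergence}

\begin{theorem}[Two-Way LOCC and Separable Measurements]\label{thm:main}
For every $L\in\NEXP$, there is a deterministic polynomial-time algorithm that maps $(x,1^\lambda)$ to circuits preparing bipartite states $\rho_0$ and $\rho_1$ with the following properties:
\begin{enumerate}
\item If $x\in L$, then a measurement in $\LOCC_2$ identifies $\rho_0,\rho_1$ with error $2^{-\lambda}$.
\item If $x\notin L$, then $E^{\SEP}_\gamma(\rho_b\Vert\rho_{1-b})\leq2^{-\lambda}$ for all $\gamma\geq1$ and $b\in\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:construction}.
\end{IEEEproof}

\begin{theorem}[Local and One-Way LOCC Measurements]\label{thm:oneway}
There is a constant $c_0>0$ such that, for every $L\in\NEXP$, a deterministic polynomial-time algorithm maps $(x,1^\lambda)$ to circuits preparing states $\rho_0$ and $\rho_1$, with Bob's system classical, that have the following properties:
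\begin{enumerate}
\item If $x\in L$, then a measurement in $\LO$ identifies $\rho_0,\rho_1$ with error $2^{-\lambda}$.
\item If $x\notin L$, then $E^{\OW}_\gamma(\rho_b\Vert\rho_{1-b})\leq1-c_0$ for all $\gamma\geq1$ and $b\in\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:oneway}.
\end{IEEEproof}

\section{Construction of the Hard States}\label{sec:construction}

The states in Theorem~\ref{thm:main} have three parts. The first is a \emph{question}, from which parties who know a coloring can extract a winning answer $t$. The second is a \emph{program}, which on a winning $t$ returns the secret bit in encrypted form. The third is a \emph{key}, which can be read only by measuring in a basis labeled by $t$. We state the property needed from each part and then combine them.

\subsection{The Question}

The first ingredient is a game in the spirit of~\cite{BHP}. It uses the coloring states of Blier and Tapp~\cite{BT}. We need it to remain sound when the provers post-select on a product outcome; compare~\cite{Kin}.

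\begin{proposition}[A Game that is Sound under Post-Selection]\label{prop:game}
Let $\mu$ be a coloring instance and $\eta\in(0,1/2)$. For some $n=O(m\log(1/\eta))$ with $2^{-n}\leq\eta$, there are a random string $s$ of length $O(n)$, pure product states $\tau_s$ on $O(n)$ qubits, and a predicate $V(s,t)\in\{0,1\}$ for $t\in\{0,1\}^n$, such that the following hold:
\begin{enumerate}
\item If $\mu$ is colorable, then there are local measurements, independent of $s$, whose joint outcome $t$ on $\tau_s$ always satisfies $V(s,t)=1$.
\item If $\mu$ is $\theta$-far, then $\eta\bar\tau-\Omega_t$ is block positive for every $t$, where
\begin{equation}
\bar\tau\coloneqq\bE_s[\tau_s],\qquad \Omega_t\coloneqq\bE_s[V(s,t)\tau_s].
\end{equation}
\end{enumerate}
The pair $(s,\tau_s)$ is efficiently preparable from samples of $\mu$, and $V$ has an efficiently constructible fan-in-two circuit of depth $O(\log n)$.
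\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:game}.
\end{IEEEproof}

\subsection{The Program}

The second ingredient stores a Boolean function in a state. As far as separable measurements can tell, the state is an affine function of the truth table.

\begin{proposition}[Program States]\label{prop:program}
Consider a fan-in-two Boolean circuit of depth $O(\log n)$ whose inputs include $t\in\{0,1\}^n$. For each function $F$ of $t$ obtained by fixing the other inputs, one can efficiently prepare, from those inputs, a bipartite state $\sigma_F$ on $\poly(n)$ qubits such that the following hold:
\begin{enumerate}
\item For each $t$, a measurement in $\LO$ that depends only on $t$ returns $F(t)$ with certainty.
\item There are Hermitian operators $\sigma_*$ and $W_t$, independent of the fixed inputs, such that
\begin{equation}\label{eq:affine}
\sigma_F=\sigma_*+\sum_{t\in\{0,1\}^n}(-1)^{F(t)}W_t+N_F,
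\end{equation}
where $-120\pi\leq W_t\leq120\pi$ and $\|T_B(N_F)\|_1\leq2^{-21n}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:program}.
\end{IEEEproof}

\subsection{The Key}

Equation~\eqref{eq:affine} does not force the adversary to choose a single input, because one measurement outcome could be correlated with exponentially many of the $W_t$. The third ingredient removes this possibility.

Let $P>3$ be prime and $\zeta\coloneqq e^{2\pi \mathrm{i}/P}$. On $\mathbb{C}^P$, let $X\ket{x}=\ket{x+1}$ and $Z\ket{x}=\zeta^x\ket{x}$. For $z\in\bF_P^2$, let $\Phi_z$ be the projection onto the Bell vector $P^{-1/2}\sum_x X^{z_0}Z^{z_1}\ket{x}\otimes\ket{x}$.

For $t\in\bF_P$, the unitary $M_t\coloneqq ZX^{-t}$ has an eigenbasis $\{\ket{\varphi_{t,x}}\}_{x\in\bF_P}$ with eigenvalues $\zeta^x$. These are the standard mutually unbiased bases: $|\langle\varphi_{t,x}|\varphi_{t',x'}\rangle|=P^{-1/2}$ for $t\neq t'$. Since $M_tX^{z_0}Z^{z_1}M_t^\dag=\zeta^{z_0+tz_1}X^{z_0}Z^{z_1}$, the operator $M_t\otimes\overline{M}_t$ has eigenvalue $\zeta^{z_0+tz_1}$ on $\Phi_z$. Therefore, if Alice measures in the $t$-th basis and Bob in its complex conjugate, their outcomes satisfy $x-y=z_0+tz_1$.

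Define $h:\bF_P\to\{\pm1\}$ by $h(c)=1$ for $0\leq c<P/2$ and $h(c)=-1$ for $P/2<c<P$. Set
\begin{equation}\label{eq:Ut}
U_t\coloneqq\sum_z h\big((z_0+tz_1)^3\big)\Phi_z=\sum_{x,y}h\big((x-y)^3\big)\proj{\varphi_{t,x}}\otimes\proj{\overline{\varphi}_{t,y}}.
\end{equation}
We identify $t\in\{0,1\}^n$ with an integer in $[0,2^n)$, and we put $\beta\coloneqq10^{-3}$.

\begin{proposition}[Commitment to an Input]\label{prop:commit}
There is a constant $P_0$ such that the following holds for all primes $P\geq\max\{P_0,2^{n/\beta}\}$. Let $\omega$ be a state of a further bipartite system with local dimensions at most $d$, and let $\eta>0$. For each $t\in\{0,1\}^n$, let $Y_t$ and $\Lambda_t$ be Hermitian operators on that system such that $-\Lambda_t\leq Y_t\leq\Lambda_t\leq I$ and $\eta\omega-\Lambda_t$ is block positive. Then
\begin{equation}
\Big\|P^{-2}\sum_{t}U_t\otimes Y_t\Big\|_{\SEP}\leq4\eta+2^nd^6P^{-\beta}.
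\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendices~\ref{app:extractor} and~\ref{app:commit}.
\end{IEEEproof}

\begin{remark}[Role of the Cube]
The triangle inequality would give only $2^n\eta$. To remove the factor $2^n$, we use two facts. A vector cannot be concentrated on far fewer than $\sqrt P$ outcomes in many unbiased bases at once. On the other hand, $h((x-y)^3)$ is nearly unbiased as soon as independent $x$ and $y$ are each spread over $P^{1/2-\beta}$ values. The cube is what puts the second threshold below the first.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Use Fact~\ref{fact:pcp} to convert the input into a coloring instance, and apply Proposition~\ref{prop:game} with $\eta\coloneqq2^{-\lambda-15}$.

\emph{A short description of the key.} Proposition~\ref{prop:commit} needs $P$ to be much larger than the dimension of the program, so the program cannot contain $z$. It will contain a $20n$-bit summary instead. Write $(z_0+tz_1)^3\equiv\sum_{i=0}^3c_it^i\pmod P$ with $0\leq c_i<P$, and define
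\begin{equation}
\vartheta(z)\coloneqq\big(\lfloor2^{5n}c_i/P\rfloor\big)_{i=0}^3.
\end{equation}
Let $\kappa(\vartheta,t)$ be the most significant of the $5n$ bits of $\sum_i\vartheta_it^i\bmod2^{5n}$. For every $t<2^n$,
\begin{equation}
0\leq\sum_i\big(c_i/P-2^{-5n}\vartheta_i\big)t^i<4\cdot2^{-2n}.
\end{equation}
Hence $(-1)^{\kappa(\vartheta(z),t)}=h((z_0+tz_1)^3)$, unless the fractional part of $(z_0+tz_1)^3/P$ lies in one of two intervals of length $4\cdot2^{-2n}$. For uniform $z$, the cube takes each value with probability at most $3/P$. So, for $P\geq2^{2n}$ and every $t$,
\begin{equation}\label{eq:round}
\Pr_z\!\left[(-1)^{\kappa(\vartheta(z),t)}\neq h\big((z_0+tz_1)^3\big)\right]\leq30\cdot2^{-2n}.
\end{equation}

\emph{The states.} Define
\begin{equation}
F_{b,s,\vartheta}(t)\coloneqq\kappa(\vartheta,t)\oplus\big(b\wedge V(s,t)\big).
\end{equation}
Integer addition and multiplication have logarithmic depth. Thus this function of $(b,s,\vartheta,t)$ has a circuit of depth $O(\log n)$, which does not depend on $P$. Apply Proposition~\ref{prop:program} to it, and let $d=2^{\poly(n)}$ bound the local dimensions of $\tau_s\otimes\sigma_F$. Only now choose a prime
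\begin{equation}\label{eq:prime}
P\geq\max\big\{P_0,(2^{2n}d^6)^{1/\beta}\big\}.
\end{equation}
With $z$ uniform and independent of $s$, set
\begin{equation}
\rho_b\coloneqq\bE_{s,z}\big[\Phi_z\otimes\tau_s\otimes\sigma_{F_{b,s,\vartheta(z)}}\big].
\end{equation}

\emph{Colorable instances.} Alice measures her share of $\tau_s$ and sends the outcome. Bob measures his share and so learns $t$. He then performs his measurements for input $t$ on the program and the key, and sends back all of his outcomes. Alice performs her corresponding measurements. She now knows $\kappa(\vartheta(z),t)\oplus b$, because $V(s,t)=1$, and she knows $z_0+tz_1$. Since $t$ is independent of $z$, \eqref{eq:round} shows that she recovers $b$ with error at most $30\eta$.

\emph{Far instances.} Substitute~\eqref{eq:affine} into $\rho_0-\rho_1$. The terms containing $\sigma_*$ cancel, and
\begin{equation}
(-1)^{F_{0,s,\vartheta}(t)}-(-1)^{F_{1,s,\vartheta}(t)}=2(-1)^{\kappa(\vartheta,t)}V(s,t).
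\end{equation}
It follows that
\begin{equation}\label{eq:diff}
\rho_0-\rho_1=2\sum_t\bE_z\big[(-1)^{\kappa(\vartheta(z),t)}\Phi_z\big]\otimes\Omega_t\otimes W_t+\Delta_0-\Delta_1,
\end{equation}
where
\begin{equation}
\Delta_b\coloneqq\sum_\vartheta\Phi^\vartheta\otimes\bE_s\big[\tau_s\otimes N_{F_{b,s,\vartheta}}\big],\qquad
\Phi^\vartheta\coloneqq P^{-2}\sum_{z:\,\vartheta(z)=\vartheta}\Phi_z.
\end{equation}
We bound~\eqref{eq:diff} in three steps, using~\eqref{eq:sepbound} in the first two.

First, $\|T_B(\Phi^\vartheta)\|_1\leq P\|\Phi^\vartheta\|_2\leq1$ and $\|T_B(\tau_s)\|_1=1$. There are $2^{20n}$ values of $\vartheta$, so $\|T_B(\Delta_b)\|_1\leq2^{-n}\leq\eta$.

Second, by~\eqref{eq:round}, the expectation over $z$ in~\eqref{eq:diff} differs from $P^{-2}U_t$ by at most $60\cdot2^{-2n}$ in trace norm. Also $\|\Omega_t\otimes W_t\|_1\leq120$. Replacing the expectation by $P^{-2}U_t$ for all $t$ therefore costs at most $14400\cdot2^{-n}\leq14400\eta$.

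Third, apply Proposition~\ref{prop:commit} with
\begin{equation}
Y_t=\Omega_t\otimes W_t/120,\qquad\Lambda_t=\Omega_t\otimes\pi,\qquad\omega=\bar\tau\otimes\pi.
\end{equation}
Its hypotheses follow from Propositions~\ref{prop:game} and~\ref{prop:program}. By~\eqref{eq:prime}, the remaining term has $\SEP$ norm at most $240(4\eta+2^{-n})\leq1200\eta$.

Adding the contributions gives $\|\rho_0-\rho_1\|_{\SEP}\leq2^{14}\eta$.

\emph{Preparation by circuits.} The reduction does not have to find $P$. Choose $N=\poly(n)$ such that $2^N$ exceeds the bound in~\eqref{eq:prime}. The circuit draws $O(N\log(1/\eta))$ random integers from $[2^N,2^{N+1})$, tests them for primality~\cite{AKS}, and uses the first prime. It gives a classical copy of this prime to both parties. With probability at most $\eta$ it finds no prime, and then it outputs a fixed state. The bound on the $\SEP$ norm is preserved by convexity.

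The remaining operations are classical sampling and arithmetic, and the preparation of $\Phi_z$, $\tau_s$, and $\sigma_F$. By the Solovay--Kitaev theorem, circuits of polynomial size implement them to within trace distance $\eta$. The final error for colorable instances is at most $32\eta\leq2^{-\lambda}$. For far instances, $E_\gamma^{\SEP}\leq E_1^{\SEP}\leq2^{13}\eta+2\eta\leq2^{-\lambda}$ in both orders. \hfill\IEEEQED

\section{Applications to Privacy}\label{sec:privacy}

Consider a mechanism that outputs $\rho_b$ when the secret is $b\in\{0,1\}$. By~\cite{NSW}, it is $(\varepsilon,\delta)$-private against $\cM$ exactly when
\begin{equation}
\delta_\varepsilon^{\cM}\coloneqq\max_{b\in\{0,1\}}E^{\cM}_{e^\varepsilon}(\rho_b\Vert\rho_{1-b})\leq\delta.
\end{equation}
This is the simplest QPP setting, so lower bounds for it also apply to the general framework.

\begin{definition}[Privacy Auditing]
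Fix constants $\varepsilon\geq0$ and $0<\delta<\delta'<1$. The input to $\textsc{Audit}_{\cM}(\varepsilon,\delta,\delta')$ is a pair of circuits preparing $\rho_0$ and $\rho_1$. Yes-instances have $\delta_\varepsilon^{\cM}\geq\delta'$, and no-instances have $\delta_\varepsilon^{\cM}\leq\delta$.
\end{definition}

\begin{corollary}[Complexity of Auditing]\label{cor:audit}
Fix $\varepsilon\geq0$ and $0<\delta<\delta'<1$.
\begin{enumerate}
\item If $\LOCC_2\subseteq\cM\subseteq\SEP$, then $\textsc{Audit}_{\cM}(\varepsilon,\delta,\delta')$ is $\NEXP$-hard. For $\cM=\SEP$, it is $\NEXP$-complete.
\item If $\cM\in\{\LO,\OW\}$ and $\delta\geq1-c_0$, then it is $\NEXP$-complete.
\item If the states are instead given as density matrices, then the problems in 2) are $\NP$-hard, and those in 1) are $\NP$-hard under quasi-polynomial-time reductions.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The $\NEXP$-hardness follows from Theorems~\ref{thm:main} and~\ref{thm:oneway} and~\eqref{eq:identify}, with $\lambda$ a large constant. See Appendix~\ref{app:audit} for the other claims.
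\end{IEEEproof}

\begin{remark}[Algorithms and Certificates]
Since $\NP\neq\NEXP$, the problems in 1) and 2) lie in neither $\NP$ nor $\mathsf{coNP}$. Without any complexity assumption, therefore, neither privacy nor its violation always has a short classical proof that can be checked in deterministic polynomial time. A polynomial-time randomized or quantum audit would imply $\mathsf{BQP}=\NEXP$. For LOCC, this applies even to estimating $E_\gamma^{\LOCC}$ within additive error $0.49$, for any fixed $\gamma\geq1$.
\end{remark}

\begin{remark}[Semi-Definite Relaxations]
Assume that $\NP$ has no quasi-polynomial-time algorithms. Take any upper bound on $\delta_\varepsilon^{\LOCC}$ that is computable in time quasi-polynomial in the local dimension $d$. By 3), it exceeds $0.98$ for some mechanism with $\delta_\varepsilon^{\LOCC}\leq0.01$. Likewise, the $k$-extendible and $k$-PPT-extendible relaxations of~\cite{SNW} are SDPs of size $d^{O(k)}$. Thus no level $k=\poly(\log d)$ approximates $E_\gamma^{\OW}$ within $c_0/3$ for all pairs of states.
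\end{remark}

\section{Concluding Remarks and Future Work}

Restricting the adversary to local measurements makes privacy easier to achieve and much harder to verify. We showed that auditing is $\NEXP$-hard for $\LO$, one-way LOCC, two-way LOCC, and separable measurements. For the last two classes, this holds even when the mechanism is promised to be almost perfectly private or almost completely revealing. These are worst-case statements, and they do not affect structured families such as those solved in~\cite{NSW}.

Several questions are not settled here. For $\LO$ and one-way LOCC, our gap is only a small constant. For two-way LOCC with density-matrix inputs, our reduction is quasi-polynomial, and a polynomial one would be desirable. We prove no upper bound for auditing against LOCC with unboundedly many rounds. Finally, our lower bounds do not cover PPT measurements, for which it would be interesting to know whether auditing is $\mathsf{EXP}$-complete.

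\appendices

\section{Proof of Proposition~\ref{prop:game}}\label{app:game}

\underline{One round:}
Each party has a register with basis $\ket{x,i}$, where $x\in\bF_2^m$ and $i\in\mathbb{Z}_3$. For an edge $e=(u,v)$, let $\cQ_e$ consist of the thirteen unit vectors
\begin{equation}
\ket{x,i}\quad(x\in\{0,u,v\},\ i\in\mathbb{Z}_3),\qquad
\ket{x^\pm}\coloneqq\frac1{\sqrt6}\sum_i\big(\ket{0,i}\pm\ket{x,i}\big)\quad(x\in\{u,v\}).
\end{equation}
Call a pair $(q,q')\in\cQ_e^2$ \emph{forbidden} in each of the following cases:
\begin{enumerate}
\item[(a)] $q$ or $q'$ is one of $\ket{0,1}$, $\ket{0,2}$, $\ket{u^-}$, $\ket{v^-}$;
\item[(b)] $q=\ket{x,i}$ and $q'=\ket{x,j}$ with $i\neq j$;
\item[(c)] $\{q,q'\}=\{\ket{u,i},\ket{v,i}\}$ for some $i$.
\end{enumerate}
For $p\in\bF_2^m$ and $r\in\mathbb{Z}_3$, define the unitary $D_{p,r}\ket{x,i}\coloneqq(-1)^{p\cdot x}\ket{x,i+r}$. It permutes $\cQ_e$ up to overall signs, which we ignore.

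Draw $e\sim\mu$, and draw $q,q'\in\cQ_e$ independently and uniformly. Put $s=(e,q,q')$ and $\tau_s=\proj{q}\otimes\proj{q'}$. An answer is $t=(p,r,p',r')$, where each of $r,r'$ is written with two bits and read modulo three. Set $V(s,t)=0$ exactly when $(D_{p,r}^\dag q,D_{p',r'}^\dag q')$ is forbidden. This depends on four inner products and a constant number of other bits, so $V$ has logarithmic depth.

\underline{Colorable instances:}
Let $f$ be a proper coloring, set $f(0)=0$, and let $\ket{\psi}=2^{-m/2}\sum_x\ket{x,f(x)}$. The vectors $D_{p,r}\ket{\psi}$ form an orthonormal basis, in which both parties measure. Since $\ket{\psi}\otimes\ket{\psi}$ is orthogonal to every forbidden pair, they always win.

\underline{Far instances:}
Let $a$ and $a'$ be arbitrary vectors of Alice and Bob. Replacing them by $D_{p,r}^\dag a$ and $D_{p',r'}^\dag a'$, we may assume that $t=0$. Define
\begin{equation}
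\mathsf T_e\coloneqq\frac1{169}\sum_{q,q'\in\cQ_e}|\langle q|a\rangle|^2\,|\langle q'|a'\rangle|^2,\qquad w\coloneqq|a_{0,0}\,a'_{0,0}|^2,
\end{equation}
and let $\mathsf L_e$ be the part of $\mathsf T_e$ that comes from forbidden pairs. The expectations of $\bar\tau$ and $\bar\tau-\Omega_0$ in $a\otimes a'$ are $\bE_e\mathsf T_e$ and $\bE_e\mathsf L_e$, respectively. The quantities $\mathsf T_e$, $\mathsf L_e$, and $w$ are fixed functions of the restrictions $a|_e,a'|_e\in\mathbb{C}^9$ to $x\in\{0,u,v\}$. They are continuous and homogeneous of degree two in each restriction. Write $a_x\coloneqq(a_{x,i})_{i\in\mathbb{Z}_3}$.

Suppose that $\mathsf L_e=0$ and both restrictions are non-zero. We claim that $w>0$, and that $a_u$ and $a_v$ each have exactly one non-zero entry, in different positions. By (a), $a_{0,1}=a_{0,2}=0$ and $\sum_ia_{x,i}=a_{0,0}$ for $x\in\{u,v\}$, and the same holds for $a'$.

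If $a_{0,0}=a'_{0,0}=0$, then some $a_x$ and some $a'_y$, with $x,y\in\{u,v\}$, each have at least two non-zero entries. For $x=y$ this contradicts (b). For $x\neq y$ it contradicts (c), because any two 2-element subsets of $\mathbb{Z}_3$ intersect.

By symmetry, we may thus suppose that $a'_{0,0}\neq0$. Then all three $a'_x$ are non-zero. By (b), each $a_x$ has at most one non-zero entry, and such an entry equals $a_{0,0}$. Since $a|_e\neq0$, we get $a_{0,0}\neq0$, so all three $a_x$ are non-zero. Now (b) forces $a_x$ and $a'_x$ to be supported on the same single color, and (c) forces the colors of $u$ and $v$ to differ. This proves the claim.

Define a coloring by letting $f(x)$ be an index that maximizes $|a_{x,i}|$. On the product of the two unit spheres of $\mathbb{C}^9$, the claim shows that $\mathsf L_e+w$ is positive. It also shows that $\mathsf L_e$ is positive on the closed subset where one index maximizes both $|a_{u,i}|$ and $|a_{v,i}|$. By compactness and homogeneity, there is an absolute constant $C\geq1$ such that
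\begin{equation}\label{eq:compact}
\mathsf T_e\leq C(\mathsf L_e+w),\qquad\text{and}\qquad w\leq C\,\mathsf L_e\ \text{ whenever } f(u)=f(v).
\end{equation}
The number $w$ does not depend on $e$. Since $\mu$ is $\theta$-far, the second inequality gives $\theta w\leq C\,\bE_e\mathsf L_e$. The first then gives
\begin{equation}\label{eq:gap}
\bE_e\mathsf L_e\geq c\,\bE_e\mathsf T_e,\qquad c\coloneqq\frac{1}{C(1+C/\theta)}.
\end{equation}
Hence $(1-c)\bar\tau-\Omega_t$ is block positive for every $t$.

\underline{Repetition:}
Take $R$ independent rounds, and let $V$ be the conjunction of their predicates. With $\tau'\coloneqq(1-c)\bar\tau$,
\begin{equation}
\tau'^{\otimes R}-\bigotimes_{j=1}^R\Omega_{t_j}=\sum_{j=1}^R\tau'^{\otimes(j-1)}\otimes(\tau'-\Omega_{t_j})\otimes\Omega_{t_{j+1}}\otimes\cdots\otimes\Omega_{t_R}.
\end{equation}
Each summand has one block-positive factor, and its other factors are separable. The sum is therefore block positive. Choose $R=O(\log(1/\eta))$ with $(1-c)^R\leq\eta$ and $2^{-R}\leq\eta$, and put $n=R(2m+4)$.

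\section{Proof of Proposition~\ref{prop:program}}\label{app:program}

\underline{Classical labels:}
Barrington's theorem~\cite{Bar} efficiently converts the circuit into a product of $J=\poly(n)$ elements of $S_5$, each selected by one input bit. The product is the identity or a fixed five-cycle $\varsigma$, according to the output. Fix the inputs other than $t$, and insert identity steps so that $n$ divides $J$ and step $j$ reads bit $i(j)\equiv j\pmod n$. We obtain elements $g_{j,0},g_{j,1}\in S_5$ with
\begin{equation}
\prod_{j=1}^Jg_{j,t_{i(j)}}=\varsigma^{F(t)}.
\end{equation}
Following Kilian~\cite{Kil}, replace $g_{j,c}$ by $r_{j-1}^{-1}g_{j,c}r_j$, where $r_1,\dots,r_{J-1}$ are independent and uniform in $S_5$, and $r_0=r_J=1$. For each fixed $t$, the selected tuple is then uniform among all tuples with product $\varsigma^{F(t)}$. In particular, it becomes uniform when any one entry is deleted.

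Number the elements of $S_5$ by the residues modulo $120$, and let $k=\lceil\log_2(240J)\rceil$. Encode each of the $2J$ randomized elements independently by a uniformly random $k$-bit integer in its residue class. For $i\in\{1,\dots,n\}$ and $c\in\{0,1\}$, let the \emph{label} $x_{i,c}\in\{0,1\}^\ell$, with $\ell=kJ/n$, concatenate the encodings indexed by $(j,c)$ with $i(j)=i$.

For each $t$, the string $(x_{i,t_i})_{i=1}^n$ has distribution $\nu_{F(t)}$, where $\nu_0$ and $\nu_1$ depend on neither $F$ nor $t$. These two distributions have disjoint supports, and they have the same marginal on any $n-1$ labels. Moreover, for all $y$,
\begin{equation}\label{eq:flat}
\nu_c(y)\leq120^{-(J-1)}\lfloor2^k/120\rfloor^{-J}\leq120\,(2^k-120)^{-J}\leq240\cdot2^{-n\ell}.
\end{equation}

\underline{Two commuting observables:}
In this appendix, $X$ and $Z$ are the qubit Pauli operators. On two qubits of Alice and two qubits of Bob, define
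\begin{equation}
O_0\coloneqq\frac12\sum_{\alpha\in\bF_2^2}(-1)^{\alpha_1\alpha_2}Z^\alpha\otimes Z^\alpha,\qquad
O_1\coloneqq\frac12\sum_{\alpha'\in\bF_2^2}(-1)^{\alpha'_1\alpha'_2}X^{\alpha'}\otimes X^{\alpha'}.
\end{equation}
Index the sixteen products of two Bell states by $y,y'\in\bF_2^2$, so that $Z^\alpha\otimes Z^\alpha$ and $X^{\alpha'}\otimes X^{\alpha'}$ have eigenvalues $(-1)^{\alpha\cdot y}$ and $(-1)^{\alpha'\cdot y'}$. Then $O_0$ and $O_1$ have eigenvalues $(-1)^{y_1y_2}$ and $(-1)^{y'_1y'_2}$. They are commuting Hermitian unitaries, and each is invariant under $T_B$. They can be measured locally, in the $Z$ basis and the $X$ basis, respectively.

Transposition multiplies $Z^\alpha X^{\alpha'}$ by $(-1)^{\alpha\cdot\alpha'}$, and
\begin{equation}
\alpha_1\alpha_2+\alpha'_1\alpha'_2+\alpha\cdot\alpha'=(\alpha_1+\alpha'_2)(\alpha_2+\alpha'_1).
\end{equation}
The eigenvalues of $T_B(O_0O_1)$ are therefore
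\begin{equation}
\frac14\sum_{\alpha,\alpha'}(-1)^{(\alpha_1+\alpha'_2)(\alpha_2+\alpha'_1)+\alpha\cdot y+\alpha'\cdot y'}.
\end{equation}
This equals $\pm2$ if $y'=(y_2,y_1)$, and zero otherwise. Consequently,
\begin{equation}\label{eq:half}
\tfrac1{16}\|T_B(O_0O_1)\|_1=\tfrac12.
\end{equation}

\underline{Storing the labels:}
We use a row-and-column arrangement of these observables. An arrangement of this kind, with a different block, appears in~\cite{Lock} for locking distillable entanglement. For each $i$, take an $\ell\times\ell$ array of cells, each holding $Q\coloneqq21n+2n\ell$ copies of the four-qubit block. Also give Alice one extra qubit for each triple $(i,c,j)$ with $1\leq j\leq\ell$.

Let $G_{i,0,j}$ act as $Z$ on its own extra qubit and as $O_0$ on every block in row $j$ of array $i$. Let $G_{i,1,j}$ act as $Z$ on its own extra qubit and as $O_1$ on every block in column $j$ of array $i$. All of these operators commute. Define
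\begin{equation}
\sigma_F\coloneqq\bE_x\Big[\pi\prod_{i,c,j}\big(I+(-1)^{x_{i,c,j}}G_{i,c,j}\big)\Big].
\end{equation}
To prepare this state, sample the labels and fill all blocks with uniformly random Bell states. Then set each extra qubit so that $G_{i,c,j}$ has the value $(-1)^{x_{i,c,j}}$.

Given $t$, both parties measure array $i$ in the $Z$ basis if $t_i=0$ and in the $X$ basis if $t_i=1$. Alice also measures her extra qubits. The outcomes determine $(x_{i,t_i})_i$, and hence $F(t)$. This proves 1).

\underline{The decomposition:}
For a set $S$ of triples, let $G_S$ be the product of the corresponding observables, and let $x(S)$ be the sum of the corresponding bits. Then
\begin{equation}
\sigma_F=\sum_S\bE\big[(-1)^{x(S)}\big]\,\pi G_S.
\end{equation}
Let $N_F$ collect the terms in which $S$ contains both a row and a column of some array. Such a $G_S$ is a tensor product of factors $I$, $Z$, $O_0$, $O_1$, and $O_0O_1$. The cell where the row meets the column supplies $Q$ factors of the last kind. By~\eqref{eq:half}, $\|T_B(\pi G_S)\|_1\leq2^{-Q}$. There are at most $2^{2n\ell}$ sets $S$, so $\|T_B(N_F)\|_1\leq2^{-21n}$.

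Every other $S$ is contained in $S_t\coloneqq\{(i,t_i,j)\}_{i,j}$ for some $t$. Its coefficient is $\hat\nu_{F(t)}(S)$, where $\hat\nu_c(S)\coloneqq\bE_{y\sim\nu_c}(-1)^{y(S)}$. If $S$ misses an array, then $\hat\nu_0(S)=\hat\nu_1(S)$, and the coefficient does not depend on $F$. Otherwise $t$ is unique, and the coefficient is
\begin{equation}
\tfrac12(\hat\nu_0+\hat\nu_1)(S)+(-1)^{F(t)}\,\tfrac12(\hat\nu_0-\hat\nu_1)(S).
\end{equation}
Collecting everything that is independent of $F$ into $\sigma_*$ gives~\eqref{eq:affine}, with
\begin{equation}
W_t=\frac12\sum_{S\subseteq S_t}(\hat\nu_0-\hat\nu_1)(S)\,\pi G_S=\frac12\sum_y(\nu_0-\nu_1)(y)\,\pi\prod_{i,j}\big(I+(-1)^{y_{i,j}}G_{i,t_i,j}\big).
\end{equation}
As $y$ varies, the products on the right are $2^{n\ell}$ times mutually orthogonal projections. So~\eqref{eq:flat} gives $-120\pi\leq W_t\leq120\pi$.

\section{A Cubic Two-Source Extractor}\label{app:extractor}

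The next lemma adapts Bourgain's extractor~\cite{Bou,Rao} to a function of $x-y$. The method is his, and we include the proof because we need this particular form. We use the following case of~\cite[Theorem~3]{SdZ}: if $N\leq P^{1.1}$, then $N$ points and $N$ lines in $\bF_P^2$ have $O(N^{22/15})$ incidences.

\begin{lemma}\label{lem:extractor}
Let $P$ be a sufficiently large prime and $K\coloneqq\lfloor P^{1/2-\beta}\rfloor$. Suppose that $f,f':\bF_P\to\mathbb{C}$ have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/K$. Then
\begin{equation}
\Big|\sum_{x,y}f(x)f'(y)\,h\big((x-y)^3\big)\Big|\leq P^{-\beta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $g(x)\coloneqq(x,x^2)$. For $S\subseteq\bF_P$ with $|S|=K$, let $J(S)$ count the solutions in $S^6$ of
\begin{equation}
g(x_1)+g(x_2)+g(x_3)=g(x_4)+g(x_5)+g(x_6).
\end{equation}
We first show that
\begin{equation}\label{eq:energy}
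J(S)=O(K^{4-1/37}).
\end{equation}
Let $r(u,w)$ count the triples in $S^3$ with $g(x_1)+g(x_2)-g(x_3)=(u,u^2+w)$, so that $J(S)=\sum r^2$. Write $r=r_0+r_1$, where $r_0$ counts the triples with $x_2=x_3$. Then $\sum r_0^2=K^3$ and $\sum r_1\leq K^3$. Also $r_1\leq2K$, because $(u,w)$ and $x_3$ determine the unordered pair $\{x_1,x_2\}$.

Eliminating $x_1$ gives $w=2(x_3-x_2)(u-x_2)$. For $x_2\neq x_3$, these equations describe fewer than $K^2$ distinct lines, and $r_1(u,w)$ is at most the number of them through $(u,w)$. At most $K^{2+1/37}$ points have $r_1\geq K^{1-1/37}$. By the incidence bound, the sum of $r_1$ over these points is $O(K^{(2+1/37)\cdot22/15})=O(K^{3-1/37})$. Hence
\begin{equation}
\sum r_1^2\leq K^{1-1/37}\cdot K^3+2K\cdot O(K^{3-1/37}),
\end{equation}
which proves~\eqref{eq:energy}.

Each of $f$ and $f'$ is a convex combination of functions that are bounded by $1/K$ and supported on $K$ points. We may therefore assume that they are supported on sets $S$ and $S'$ of size $K$. The function $h$ has mean $1/P$. Summing geometric series shows that its Fourier coefficients have $\ell_1$ norm $O(\log P)$. So it suffices to bound the sum by $O(P^{-1/800})$ when $h(c)$ is replaced by $\zeta^{\xi c}$ with $\xi\neq0$.

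Absorb the factors $\zeta^{\xi x^3}$ and $\zeta^{-\xi y^3}$ into $f$ and $f'$. The sum becomes $K^{-2}\Sigma$, where
\begin{equation}
\Sigma=\sum_{x\in S}\phi(x)\sum_{y\in S'}\phi'(y)\,\zeta^{B(g(x),g(y))},\qquad|\phi|,|\phi'|\leq1,
\end{equation}
and $B(u,v)\coloneqq3\xi(u_1v_2-u_2v_1)$ is a non-degenerate bilinear form. Apply H\"older's inequality in $x$ and expand the cube of the inner sum. For suitable phases $\chi(x)$, this gives
\begin{equation}
|\Sigma|^3\leq K^2\sum_{v\in\bF_P^2}r'(v)\,|\Theta(v)|,\qquad\Theta(v)\coloneqq\sum_{x\in S}\chi(x)\zeta^{B(g(x),v)},
\end{equation}
where $r'(v)$ counts the triples in $S'^3$ with $g(y_1)+g(y_2)+g(y_3)=v$. We have $\sum r'=K^3$ and $\sum r'^2=J(S')$. Orthogonality of characters gives $\sum|\Theta|^6\leq P^2J(S)$. By H\"older's inequality with exponents $(3/2,6,6)$,
\begin{equation}
|\Sigma|^3\leq K^2\,(K^3)^{2/3}\,J(S')^{1/6}\,\big(P^2J(S)\big)^{1/6}.
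\end{equation}
Together with~\eqref{eq:energy}, this yields $K^{-2}|\Sigma|=O\big((PK^{-2-1/37})^{1/9}\big)=O(P^{-1/800})$, as required.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:commit}}\label{app:commit}

Choose $P_0$ so that Lemma~\ref{lem:extractor} applies. Let $a$ and $a'$ be unit vectors on all of Alice's and all of Bob's systems, respectively. Write $\langle\cdot\rangle$ for the expectation in $a\otimes a'$. We will show that
\begin{equation}\label{eq:pointwise}
\sum_t|\langle U_t\otimes Y_t\rangle|\leq4\eta\,\langle I\otimes\omega\rangle+2^nd^4P^{-\beta}.
\end{equation}
This implies the proposition. Indeed, every separable POVM can be refined into elements $w_j\proj{a_j}\otimes\proj{a'_j}$. These satisfy $\sum_jw_j\leq P^2d^2$ and $\sum_jw_j\langle I\otimes\omega\rangle_j=P^2$. Summing~\eqref{eq:pointwise} with the weights $w_jP^{-2}$ gives the stated bound.

For each $t$, expand
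\begin{equation}
a=\sum_x\ket{\varphi_{t,x}}\otimes a_{t,x},\qquad a'=\sum_y\ket{\overline{\varphi}_{t,y}}\otimes a'_{t,y}.
\end{equation}
Call $(t,x)$ \emph{heavy} if $\|a_{t,x}\|^2>1/K$, and \emph{light} otherwise. Let $H_t$ be the projection onto the span of the heavy vectors $\ket{\varphi_{t,x}}$. Define $H'_t$ for Bob in the same way.

There are at most $K$ heavy vectors for each $t$. By mutual unbiasedness, the Gram matrix of all of Alice's heavy vectors has absolute row sums at most $1+2^nKP^{-1/2}\leq2$. The same holds for Bob. Therefore
\begin{equation}\label{eq:two}
\sum_tH_t\leq2I,\qquad\sum_tH'_t\leq2I.
\end{equation}
Let $\Pi_t\coloneqq I-(I-H_t)\otimes(I-H'_t)$. By~\eqref{eq:Ut}, this projection commutes with $U_t$. It also satisfies $\Pi_t\leq\widetilde H_t\coloneqq H_t\otimes I+I\otimes H'_t$.

\underline{Heavy part:}
The operator $U_t\Pi_t$ is a difference of two orthogonal projections whose sum is $\Pi_t$. Since $\pm Y_t\leq\Lambda_t$,
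\begin{equation}
\pm\,U_t\Pi_t\otimes Y_t\leq\Pi_t\otimes\Lambda_t\leq\widetilde H_t\otimes\Lambda_t.
\end{equation}
The operator $\widetilde H_t$ is separable, so $\widetilde H_t\otimes(\eta\omega-\Lambda_t)$ is block positive. Using~\eqref{eq:two}, we obtain
\begin{equation}
\sum_t|\langle U_t\Pi_t\otimes Y_t\rangle|\leq\eta\sum_t\langle\widetilde H_t\otimes\omega\rangle\leq4\eta\,\langle I\otimes\omega\rangle.
\end{equation}

\underline{Light part:}
Expanding $Y_t$ in a product basis gives
\begin{equation}
\langle U_t(I-\Pi_t)\otimes Y_t\rangle=\sum_{i,j,k,l}(Y_t)_{ij,kl}\sum_{x,y\ \mathrm{light}}h\big((x-y)^3\big)\,\overline{a_{t,x}(i)}\,a_{t,x}(k)\;\overline{a'_{t,y}(j)}\,a'_{t,y}(l).
\end{equation}
There are at most $d^4$ entries of $Y_t$, each of modulus at most one. Moreover, $|\overline{a_{t,x}(i)}\,a_{t,x}(k)|\leq\|a_{t,x}\|^2$. Restricted to light $x$, this function thus has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/K$. The same holds for Bob's factor. By Lemma~\ref{lem:extractor}, each inner sum has modulus at most $P^{-\beta}$. Summing over the entries and over $t$ gives the second term of~\eqref{eq:pointwise}.

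\section{Proof of Theorem~\ref{thm:oneway}}\label{app:oneway}

Start from a coloring instance $\mu$. A \emph{site} is either a non-zero vertex or an ordered pair of non-zero vertices. A vertex has the three labels in $\mathbb{Z}_3$. A pair has the six labels $(i,j)$ with $i\neq j$. Alice's space has an orthonormal basis consisting of a vector $\ket{0}$ and the vectors $\ket{x,l}$, where $x$ is a site and $l$ is one of its $n_x\in\{3,6\}$ labels. Let $\ket{\phi_x}\coloneqq n_x^{-1/2}\sum_l\ket{x,l}$.

To each edge $e=(u,v)$, associate five ensembles of equally likely states:
\begin{itemize}
\item for each $x\in\{u,v,e\}$, the two pure states $(\ket{0}\pm\ket{\phi_x})/\sqrt2$;
\item for each $x\in\{u,v\}$, three mixed states indexed by $i\in\mathbb{Z}_3$. The $i$-th is the uniform mixture of $\ket{x,i}$ and the two vectors $\ket{e,l}$ for which $l$ gives $x$ the color $i$.
\end{itemize}
To prepare $\rho_b$, draw $e\sim\mu$, a uniformly random one $\mathcal E$ of its ensembles, and a uniformly random member $\xi_y$ of $\mathcal E$. Also draw a uniformly random Boolean function $g$ on the index set of $\mathcal E$. Alice receives $\xi_y$, and Bob receives the classical data $(e,\mathcal E,g,b\oplus g(y))$.

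\underline{Colorable instances:}
Extend a proper coloring $f$ to pairs by $f(e)=(f(u),f(v))$ on the support of $\mu$, and by arbitrary labels elsewhere. For a uniformly random permutation $\varpi$ of the colors and independent uniform signs $\epsilon_x$, put
\begin{equation}
\ket{a}=\ket{0}+\sum_x\epsilon_x\sqrt{n_x}\,\ket{x,\varpi f(x)}.
\end{equation}
The signs remove all cross terms, and $\varpi f(x)$ is a uniformly random label. So $\bE\proj{a}=I$, and these vectors define a POVM for Alice. Each $\ket{a}$ is orthogonal to all but one member of every ensemble that can occur. Alice's outcome and Bob's data therefore determine $y$, and hence $b$.

\underline{Far instances:}
We may refine Alice's POVM into rank-one elements $\proj{a}$. For one such element, put $w_y\coloneqq\langle a|\xi_y|a\rangle/|\mathcal E|$. Its contribution to the total variation distance between the two outcome distributions is at most
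\begin{equation}
\bE_{e,\mathcal E,g}\Big|\sum_y(-1)^{g(y)}w_y\Big|.
\end{equation}
Let $w_{(2)}$ be the second largest of the $w_y$. With probability $1/2$, the two largest weights receive opposite signs, and then the absolute value is at most $\sum_yw_y-2w_{(2)}$. The contribution is thus at most $\bE_e[\mathsf T_e-\mathsf L_e]$, where now
\begin{equation}
\mathsf T_e\coloneqq\bE_{\mathcal E}\sum_yw_y,\qquad\mathsf L_e\coloneqq\bE_{\mathcal E}\,w_{(2)}.
\end{equation}
These are fixed continuous functions of the thirteen coordinates of $a$ at $0,u,v,e$, and they are homogeneous of degree two.

Suppose that $\mathsf L_e=0$ and these coordinates are not all zero. The last two ensembles give colors $i$ and $j$ such that $a$ vanishes on the three sites, except possibly at $\ket{u,i}$, $\ket{v,j}$, and $\ket{e,(i,j)}$. The last of these exists only if $i\neq j$. The first three ensembles give $|\langle\phi_x|a\rangle|=|\langle0|a\rangle|$ for $x\in\{u,v,e\}$. It follows that $\langle0|a\rangle\neq0$ and that $a$ is non-zero on all three sites. In particular, $i\neq j$.

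Color each vertex by a largest amplitude of $a$. The compactness argument of Appendix~\ref{app:game} now gives~\eqref{eq:compact} with $w=|\langle0|a\rangle|^2$, and hence~\eqref{eq:gap} with an absolute constant $c>0$. The quantities $\bE_e\mathsf T_e$ are the probabilities of Alice's outcomes, so they sum to one. Thus $E_\gamma^{\OW}\leq E_1^{\OW}\leq1-c$ in both orders.

Finally, prepare both states to within trace distance $\min\{2^{-\lambda},c/4\}$, keeping Bob's register classical, and take $c_0=c/2$.

\section{Proof of Corollary~\ref{cor:audit}}\label{app:audit}

\underline{Membership in $\NEXP$:}
Let $d$ bound the local dimensions. In exponential time, we can compute both density matrices to any desired constant accuracy in trace norm. It remains to guess $b$ and a nearly optimal measurement.

For $\SEP$, Carath\'eodory's theorem writes each of the two measurement operators as a sum of at most $d^4$ products of PSD operators. Fix a small constant $\xi>0$. Guess two such sums $M$ and $M'$ with rational entries of $O(\log d)$ bits, and check that $\|I-M-M'\|_2\leq\xi$. By~\cite{GB}, $I+Y$ is separable whenever $Y$ is Hermitian and $\|Y\|_2\leq1$. Hence $(1+\xi)I-M-M'$ is separable, and so $M/(1+\xi)$ and its complement form a separable POVM. The values of such POVMs approach the optimum as $\xi\to0$, uniformly in $d$.

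For $\LO$ and $\OW$, reweight Alice's POVM elements subject to their summing to the identity. This is a linear program with $d^2$ equality constraints, so $d^2$ outcomes suffice. For $\LO$ the same then applies to Bob, while for $\OW$ he needs only two outcomes per message. We can therefore guess rational approximations of all the operators. In each case, accept if the value exceeds $(\delta+\delta')/2$.

\underline{Density-matrix inputs:}
Use the explicit instances of Fact~\ref{fact:pcp}, of size $N$ and with $m=O(\log N)$, and let $\lambda$ be a large constant. The states in Appendix~\ref{app:oneway} have dimension $2^{O(m)}=\poly(N)$, and their matrices can be computed in polynomial time. The states in Section~\ref{sec:construction} occupy $\poly(m)$ qubits, however $\mu$ is presented. They are mixtures over $2^{\poly(m)}$ classical choices, so their matrices can be computed in time $2^{\poly(\log N)}$. Approximating the states by rational density matrices changes every measured divergence by an arbitrarily small constant, which completes the proof.

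\end{document}
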